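# When Adaptive Expert Sharing Improves Final Outputs: An Exact Criterion and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing experts across the steps of a computation can lower local prediction error and still raise final-output error. Wang et al. (2026) proved that, for full pooling with isotropic noise, all local gains survive a linear propagation map exactly when that map is a scaled isometry on the contrasts removed by pooling. We treat all data-dependent sharing rules, any nonsingular noise covariance, and any compact family of propagation maps. We give a necessary and sufficient condition for one rule to lower the local error and every final-output error at every target. For one map, the condition is rank at least three on the contrasts. For maps of contrast rank at least $r\ge3$, one rule can serve any $2r-O(\log r)$ maps, while some families of $2r-2$ maps admit no such rule. The exact limit is $2r-3$ when $r-1$ is a power of two. Classical shrinkage combined with optimal spectral balancing reaches $r-2$. We also characterize the maps for which the gains can be made robust to unknown output weights. The positive results hold uniformly over noise laws with a bounded third moment. The impossibility results hold under Gaussian noise for every measurable sharing rule.

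## 1 Introduction

A mixture-of-experts model may use one expert at several layers or reasoning steps. Data from these steps then inform a common estimate, which reduces variance and introduces bias. Wang et al. (2026) showed that a favorable balance at the individual steps can become unfavorable once the steps are composed. They also determined when this cannot happen in their linear model. With isotropic noise, full pooling passes all its local gains to the final output if and only if the propagation map is a scaled isometry on the *contrasts*, the coefficient differences that pooling removes.

That condition is demanding. It fails whenever the output has fewer dimensions than the contrast space, and a routed model would need it on every route. It also concerns a single rule, which ignores the observed differences between the estimates and helps only when the true differences are small. This leads to the following question.

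> *For which families of propagation maps can one data-dependent sharing rule lower the local error and every final-output error, whatever the target?*

We answer it exactly. A scaled isometry keeps every orthogonal pair of contrasts orthogonal. For adaptive sharing, it suffices that one pair stays orthogonal, inside a three-dimensional space on which the maps are injective.

**Contributions**

1. **An exact criterion over all sharing rules.** A rule with all the required gains exists if and only if a system of linear differential inequalities on a sphere has a solution (Theorem 2). For one map this means contrast rank at least three (Corollary 4). The scaled-isometry theorem is recovered from a companion criterion for linear rules (Proposition 1).

2. **How many propagation maps one rule can serve.** One common orthogonal pair suffices, however many maps there are (Theorem 3). For arbitrary maps of contrast rank at least $r$, the largest number that can always be served lies between $2r-6\log_2r$ and $2r-3$. It equals $2r-3$ when $r-1$ is a power of two (Theorem 5). The classical construction stops at $r-2$ (Proposition 6).

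3. **Unknown output weights.** For a map of contrast rank at least three, the gains can be made robust to any bounded range of output weights exactly when two locally orthogonal contrasts reach disjoint, nonempty sets of outputs (Theorem 7).

## 2 Related Work

**Expert sharing and composition.** We use the linear propagation model and the inheritance property of Wang et al. (2026, Section 5.1 and Appendix N.4). Their characterization covers full orthogonal pooling, isotropic noise and one fixed map. Their guarantee for a same-data shrinkage rule concerns local risk only.

**Shrinkage under several losses.** Improvement under one quadratic loss is classical (Stein, 1956; Bock, 1975; Berger, 1976). The closest statistical predecessors are Brown (1975) and Shinozaki (1980), who sought one estimator for a class of losses. We make no priority claim for simultaneously diagonal families, which belong to Brown's setting. Abu-Shanab et al. (2012) and Matsuda and Strawderman (2022) treat the particular family induced by matrix quadratic loss. Our passage from a differential inequality to a risk bound follows the Taylor argument of Stein (1956) and Brown (1966). Our converse adapts the method of Blyth (1951), as developed by Brown (1971) and Brown and Hwang (1982), to a joint prior on the target and the loss.

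**Spectral balancing and phase retrieval.** Peres et al. (2013) and Eldan et al. (2018) studied, for self-interacting random walks, how many matrices can be balanced by one change of coordinates. Their results give the strongest guarantee we know for arbitrary finite families in our problem, and we use it as the benchmark. The absence of a common orthogonal pair is the condition for real phase retrieval (Balan et al., 2006; Wang and Xu, 2019). Its link to embeddings of projective space goes back to Hopf (1940), and Wang and Xu use it to count measurements. That counting argument is borrowed here. Our contribution is the connection, in both directions, between orthogonal pairs and simultaneous risk improvement.

## 3 Sharing Rules and Contrast Geometry

**Estimates and contrasts.** The separately fitted coefficients are $Y=\theta+\zeta\in\mathbb R^p$, where $\mathbb E\zeta=0$ and the covariance $\Sigma\succ0$ is known. Let $P$ project onto the subspace of tied coefficient arrays, orthogonally for the inner product $u^\top\Sigma^{-1}v$. For isotropic noise this is ordinary orthogonal pooling. Put $Q=I-P$ and $k=\operatorname{rank}Q\ge1$. A contrast is a vector in the range of $Q$.

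Let the columns of $U\in\mathbb R^{p\times k}$ be a $\Sigma^{-1}$-orthonormal basis of the contrasts. Write $Z=U^\top\Sigma^{-1}Y=\mu+\tilde\zeta$, with $\mu=U^\top\Sigma^{-1}\theta$. Then

$$
QY=UZ,\qquad \operatorname{Cov}(\tilde\zeta)=I_k,\qquad \mathbb E[\zeta\tilde\zeta^\top]=U. \tag{1}
$$

**Rules.** A *sharing rule* keeps the pooled estimate $PY$ and corrects the separate estimates using their observed contrasts:

$$
\widehat\theta_h=Y+Uh(Z),\qquad h:\mathbb R^k\to\mathbb R^k\text{ measurable}.
$$

Separate fitting is $h=0$, full pooling is $h(z)=-z$, and partial pooling is $h(z)=-\lambda z$.

**Risks.** For a propagation map $G$, define the risk change and the contrast geometry by

$$
\Delta_G(h,\theta)=\mathbb E|G(\widehat\theta_h-\theta)|^2-\mathbb E|G\zeta|^2,
\qquad W_G=U^\top G^\top GU.
$$

The *contrast rank* of $G$ is $\operatorname{rank}(GQ)=\operatorname{rank}W_G$. Local risk is given by a matrix $G_0$ with $W_0:=W_{G_0}\succ0$, for example $G_0=I$.

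Fix a nonempty compact family $\mathcal G$ of propagation maps, and let $\mathcal W=\{W_0\}\cup\{W_G:G\in\mathcal G\}$.

- A rule *inherits* if $\Delta_{G_0}(h,\theta)<0$ implies $\Delta_G(h,\theta)<0$, for all $\theta$ and all $G\in\mathcal G$. This is the property studied by Wang et al.
- A rule is *safe* if $\Delta_G(h,\theta)<0$ for all $\theta$ and all $G\in\mathcal G\cup\{G_0\}$. Equivalently, it inherits and has a local gain at every target.

## 4 The Adaptive Sharing Frontier

### 4.1 Linear rules

We first extend the scaled-isometry theorem to every linear rule. Only second moments are needed.

**Proposition 1 (Inheritance for linear rules).** *Let $h(z)=-Kz$ and $c_G=2\operatorname{tr}(W_GK)-\operatorname{tr}(K^\top W_GK)$. The rule has a local gain at some target exactly when $c_{G_0}>0$. In that case it inherits if and only if, for every $G\in\mathcal G$,*

$$
c_G>0\quad\text{and}\quad \frac{K^\top W_GK}{c_G}\preceq\frac{K^\top W_0K}{c_{G_0}}. \tag{2}
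$$

*For $K=\lambda I$ with $0<\lambda\le1$, this says that each $W_G$ is a positive multiple of $W_0$.*

Taking $\Sigma=qI$, $G_0=I$ and $\lambda=1$ gives the criterion of Wang et al. A smaller fixed pooling strength does not relax it. Moreover, no linear rule is safe, since its local risk is unbounded unless $K=0$.

### 4.2 An exact criterion over all rules

The general criterion uses two objects attached to a compact set $\mathcal W$ of positive semidefinite matrices.

A *shrinkage field* is a smooth map $g:\mathbb R^k\setminus\{0\}\to\mathbb R^k$ such that $g(tx)=g(x)/t$ for $t>0$ and

$$
\operatorname{tr}\bigl(W\,Dg(x)\bigr)<0\qquad\text{for all }W\in\mathcal W,\ |x|=1. \tag{3}
$$

An *obstruction* is a nonzero positive Radon measure $\pi$ on $\mathcal W\times\mathbb R^k$ with two properties. Its marginal $\nu$ on $\mathbb R^k$ satisfies $\nu(tA)=t^2\nu(A)$ for all $t>0$ and Borel sets $A$, and

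$$
\int\operatorname{tr}\bigl(W\,D\varphi(x)\bigr)\,d\pi(W,x)=0
\qquad\text{for all }\varphi\in C_c^1(\mathbb R^k;\mathbb R^k). \tag{4}
$$

Thus an obstruction is a joint prior on geometries and targets whose mass grows like area, and under which no correction has a first-order benefit.

**Theorem 2 (Exact criterion for adaptive sharing).** *For $k\ge3$, the following are equivalent.*

- *(a) Under Gaussian noise, some rule inherits, never raises local risk, and lowers it at some target.*
- *(b) Under Gaussian noise, some rule is safe.*
- *(c) $\mathcal W$ has no obstruction.*
- *(d) $\mathcal W$ has a shrinkage field.*
- *(e) For every $\tau<\infty$, there are a smooth bounded $h$ and constants $a,b>0$ such that, for every centered noise law with covariance $\Sigma$ and $\mathbb E|\zeta|^3\le\tau$,*

$$
\Delta_G(h,\theta)\le-\frac{b}{(a+|\mu|)^2}
\qquad\text{for all }\theta\text{ and all }G\in\mathcal G\cup\{G_0\}. \tag{5}
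$$

*For $k\le2$, statements (a), (b) and (e) all fail.*

We call $\mathcal G$ *protectable* when (e) holds. The rule in (e) is a smoothed and rescaled shrinkage field. Because (5) is uniform over $\mathcal G$, the actual map may be unknown, may depend on $\theta$, or may be chosen by a router independently of $\zeta$. The decay rate $|\mu|^{-2}$ cannot be improved uniformly over directions (Appendix A.2).

## 5 From One Orthogonal Pair to Many Final Outputs

### 5.1 A sufficient condition in linear algebra

**Theorem 3 (One orthogonal pair suffices).** *Suppose every $W\in\mathcal W$ is positive definite on a common three-dimensional subspace $E\subseteq\mathbb R^k$. If there are nonzero $\xi,\eta\in E$ with*

$$
\xi^\top W\eta=0\qquad\text{for all }W\in\mathcal W,
$$

*then $\mathcal G$ is protectable.*

The geometries may be infinite in number and need not commute. For example, the theorem covers every compact set of positive definite matrices of size at least three with $W_{12}=0$, however large their condition numbers are.

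**Corollary 4 (One propagation map).** *A single map is protectable if and only if its contrast rank is at least three.*

Consider the three-step reversal of Wang et al. with $d$ coefficients per role. Its map $G=(1,-2,1)\otimes I_d$ has rank $d$ on a contrast space of dimension $2d$. By Proposition 1, no fixed pooling strength $\lambda\in(0,1]$ inherits, for any $d$. By Corollary 4, a safe adaptive rule exists exactly when $d\ge3$.

### 5.2 The number of maps that one rule can serve

For $r\ge3$, let $N(r)$ be the largest $N$ such that, in every model of Section 3, any $N$ maps of contrast rank at least $r$ form a protectable family. Let $\operatorname{emb}(n)$ be the smallest dimension of a Euclidean space in which the real projective space $\mathbb{RP}^n$ embeds smoothly.

**Theorem 5 (Threshold for arbitrary maps).** *For every $r\ge3$,*

$$
\max\{r-1,\ 2r-6\log_2r\}\ \le\ \operatorname{emb}(r-1)-1\ \le\ N(r)\ \le\ 2r-3.
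$$

*If $r-1$ is a power of two, then $N(r)=2r-3$.*

*In every model with $k=r$, there are $2r-2$ maps of contrast rank $r$ with the following property. Under Gaussian noise, every rule $h$ that is not zero almost everywhere raises the local risk or one of the final-output risks at some target.*

For instance, any three maps of contrast rank three can be protected together, while some sets of four cannot.

Classical shrinkage uses *Stein-type* fields $g(x)=-Ax/(x^\top\Omega x)$, with $\Omega\succ0$. The next statement translates spectral balancing into our setting.

**Proposition 6 (The classical benchmark).** *Let $k\ge3$. Any $k-1$ positive definite $k\times k$ matrices have a Stein-type shrinkage field. For $0<\varepsilon<1/k$, the $k$ matrices $e_je_j^\top+\varepsilon I$ have none.*

One of the matrices accounts for local risk. Stein-type fields therefore handle $r-2$ arbitrary maps, which already gives the positive half of Corollary 4, but they do not handle $r-1$. Theorem 5 exceeds this limit for every $r$ and asymptotically doubles it.

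## 6 Why High Rank Does Not Protect Every Output Weighting

The propagation map may be known while the importance of each output is not. For a map $G$ with $s$ outputs and for $\kappa\ge1$, put

$$
\mathcal G_\kappa=\{\Lambda G:\ \Lambda\text{ diagonal},\ 1\le\Lambda_{jj}\le\kappa\}.
$$

For these families the orthogonal-pair condition is also necessary.

**Theorem 7 (Unknown output weights).** *Let $G$ have contrast rank $r$. Then $\mathcal G_\kappa$ is protectable for every $\kappa<\infty$ if and only if $r\ge3$ and there are contrasts $u,u'$ such that $\langle G_0u,G_0u'\rangle=0$ and the vectors $Gu,Gu'$ are nonzero with disjoint supports.*

*For $r\ge3$, the condition always holds when $s\le2r-3$. It fails when $s\ge2r-1$ and every $r$ rows of $GQ$ are linearly independent.*

The rule may depend on $\kappa$, but it does not use the weights.

## 7 Conclusion

The scaled-isometry requirement is a property of fixed pooling. Over all sharing rules, the exact condition is the existence of a shrinkage field. It reduces to rank three for one map and permits about $2r$ arbitrary maps of contrast rank $r$.

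The results assume linear propagation, known covariance, and maps that do not depend on the fitting noise. Our adaptive guarantee uses third moments, whereas the linear criterion uses only second moments. Like partial pooling, the rules share statistical information without tying stored parameters. The constants in (5) are not optimized, and the gains may be small. The exact value of $N(r)$ remains open when $r-1$ is not a power of two.

## Appendix Overview

Appendix A proves the exact criteria. Appendix B shows that an orthogonal pair excludes obstructions. Appendix C gives a condition that excludes shrinkage fields. Appendix D derives the thresholds.

Throughout, $B_R$ is the open ball of radius $R$ at the origin, and $\|v\|_W^2=v^\top Wv$. We fix a smooth cutoff $0\le\psi\le1$ that equals one on $B_1$ and is supported in $B_2$. The constant $C$ may change between lines.

## A The Exact Criterion

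**Overview.** After treating linear rules, we prove Theorem 2 in the order (b) ⇒ (c) ⇒ (d) ⇒ (e) ⇒ (a) ⇒ (b).

### A.1 Proof of Proposition 1

By (1), $\Delta_G=\mu^\top K^\top W_GK\mu-c_G$. A local gain is therefore possible exactly when $c_{G_0}>0$. Inheritance at $\mu=0$ then forces $c_G>0$. Comparing the two gain regions along each ray shows that inheritance is equivalent to (2).

For $K=\lambda I$ we have $c_G=\lambda(2-\lambda)\operatorname{tr}W_G$. Condition (2) becomes $W_G\ne0$ and $W_G/\operatorname{tr}W_G\preceq W_0/\operatorname{tr}W_0$. Both sides have trace one, so they are equal. ∎

### A.2 An obstruction excludes safe rules

Under Gaussian noise, (1) makes $\zeta-U\tilde\zeta$ independent of $\tilde\zeta$. Hence $\Delta_G(h,\theta)$ depends only on $W=W_G$ and $\mu$. With $\gamma$ the standard normal density, it equals

$$
\Delta_W(h,\mu)=\int\|z+h(z)-\mu\|_W^2\,\gamma(z-\mu)\,dz-\operatorname{tr}W. \tag{6}
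$$

By Fatou's lemma, this is lower semicontinuous in $(W,\mu)$.

**Lemma 8.** *Assume Gaussian noise. If a nonzero positive Radon measure $\pi$ satisfies (4) and $\nu(B_R)=O(R^2)$ as $R\to\infty$, then no rule is safe. In particular, no rule is safe if some $W\in\mathcal W$ has rank at most two.*

*Proof.* Suppose $\Delta_W(h,\mu)\le0$ on $\mathcal W\times\mathbb R^k$. The triangle inequality in $L^2$ gives $\mathbb E\|h(Z)\|_W^2\le4\operatorname{tr}W$. This justifies Fubini's theorem below and the expansion

$$
\Delta_W(h,\mu)=\int\bigl\{2(z-\mu)^\top Wh(z)+\|h(z)\|_W^2\bigr\}\gamma(z-\mu)\,dz.
$$

Let $\chi\in C_c^1(\mathbb R^k)$. For fixed $z$, apply (4) to $\varphi(\mu)=\chi(\mu)^2\gamma(z-\mu)h(z)$. This gives

$$
\int\chi^2\,(z-\mu)^\top Wh(z)\,\gamma(z-\mu)\,d\pi
=-2\int\chi\,\nabla\chi^\top Wh(z)\,\gamma(z-\mu)\,d\pi.
$$

Consequently,

$$
\begin{aligned}
\int\chi^2\Delta_W\,d\pi
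&=\iint\bigl\{\|\chi h(z)-2\nabla\chi\|_W^2-4\|\nabla\chi\|_W^2\bigr\}\gamma(z-\mu)\,dz\,d\pi\\
&\ge-4\int\|\nabla\chi\|_W^2\,d\pi.
\end{aligned}
\tag{7}
$$

Take $\chi_n(x)=n^{-1}\sum_{i=n+1}^{2n}\psi(2^{-i}x)$, which equals one on $B_{2^n}$. At each point at most one summand has a nonzero gradient. The growth bound therefore gives $\int\|\nabla\chi_n\|_W^2\,d\pi=O(1/n)$. Since $\Delta_W\le0$, (7) forces $\Delta_W=0$ $\pi$-almost everywhere. So $h$ is not safe.

If $\operatorname{rank}W\le2$, take for $\pi$ the point mass at $W$ times Lebesgue measure on the range of $W$ (a point mass if $W=0$). Then (4) is the divergence theorem on that range. ∎

This proves (b) ⇒ (c). Inequality (7) also applies to a point mass at $W$ times Lebesgue measure on $\mathbb R^k$. With $\chi=\psi(\cdot/R)$, it shows that the average gain of a safe rule over $B_R$ is $O(R^{-2})$. This is the optimality of the rate in (5).

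### A.3 Fields and obstructions

**Lemma 9.** *A nonempty compact set of positive semidefinite matrices with no shrinkage field has an obstruction.*

*Proof.* Let $g$ range over smooth fields homogeneous of degree $-1$. The functions $(W,\omega)\mapsto\operatorname{tr}(WDg(\omega))$ form a linear subspace of $C(\mathcal W\times\mathbb S^{k-1})$. By assumption it misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\sigma$ on $\mathcal W\times\mathbb S^{k-1}$ that annihilates the subspace. Define $\pi$ by

$$
\int F\,d\pi=\int\!\!\int_0^\infty F(W,t\omega)\,t\,dt\,d\sigma(W,\omega).
$$

It has the required scaling.

For smooth $\varphi$ with compact support in $\mathbb R^k\setminus\{0\}$, put $g(x)=\int_0^\infty\varphi(tx)\,dt$. This field is smooth off the origin and homogeneous of degree $-1$, with $Dg(\omega)=\int_0^\infty D\varphi(t\omega)\,t\,dt$. Hence (4) holds for $\varphi$.

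For general $\varphi\in C_c^\infty$, multiplication by $1-\psi(\cdot/\rho)$ changes the integral in (4) by $O(\rho^{-1})\nu(B_{2\rho})=O(\rho)$. Let $\rho\to0$, and then pass to $C_c^1$ by approximation. ∎

This proves (c) ⇒ (d).

### A.4 From a field to a rule

Assume (d). Since $k\ge3$, both $g=O(|x|^{-1})$ and $Dg=O(|x|^{-2})$ are locally integrable. Boundary terms on small spheres tend to zero, so $g\in W^{1,1}_{\rm loc}(\mathbb R^k)$. By compactness, we may rescale $g$ so that $\operatorname{tr}(WDg(x))\le-|x|^{-2}$ for all $W\in\mathcal W$.

Convolve $g$ with a smooth probability density supported in $B_1$. The result $\bar g$ is smooth and satisfies

$$
\operatorname{tr}(WD\bar g(x))\le-(1+|x|)^{-2},\qquad
|D^i\bar g(x)|\le C(1+|x|)^{-1-i}\quad(i=0,1,2).
$$

For $a\ge1$ and $b>0$, set $h(z)=(b/a)\bar g(z/a)$ and $\rho=a+|\mu|$. Then

$$
\operatorname{tr}(WDh(\mu))\le-b/\rho^2,\qquad |D^ih(z)|\le Cb(a+|z|)^{-1-i}.
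$$

We claim that, for all $y\in\mathbb R^k$,

$$
|h(\mu+y)-h(\mu)-Dh(\mu)y|\le\frac{Cb|y|^2}{a\rho^2},
\qquad |h(\mu+y)|\le\frac{Cb(1+|y|)}{\rho}. \tag{8}
$$

If $|y|\le\rho/2$, the first bound follows from Taylor's theorem, because $a+|z|\ge\rho/2$ along the segment. If $|y|>\rho/2$, bound the three terms separately, using $|h|\le Cb/a$ and $|Dh(\mu)|\le Cb/\rho^2$. The second bound follows from $\rho\le(a+|\mu+y|)(1+|y|)$.

Now write

$$
\Delta_G=2\,\mathbb E\langle G\zeta,\,GUh(\mu+\tilde\zeta)\rangle+\mathbb E\|h(\mu+\tilde\zeta)\|_{W_G}^2,
$$

and expand $h$ at $\mu$ in the first expectation. The constant term has mean zero. By (1), the linear term has mean $\operatorname{tr}(W_GDh(\mu))$. Since $|\tilde\zeta|\le C|\zeta|$ and $\mathcal G$ is bounded, (8) yields

$$
\Delta_G\le\frac b{\rho^2}\Bigl(-2+\frac{C\tau}{a}+Cb\Bigr).
$$

Here $C$ does not depend on $a,b,\theta,G$ or the noise law. Choosing $a$ large and $b$ small proves (e).

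### A.5 Completing the proof of Theorem 2

The remaining implications hold for every $k$. Taking $\tau$ large enough to include Gaussian noise gives (e) ⇒ (a).

Let $h$ satisfy (a). Then $\mathbb E|h(Z)|^2<\infty$ for every $\mu$. Expanding (6) expresses $\Delta_{W_0}(h,\cdot)$ through everywhere convergent Laplace transforms, so it is real analytic. It is nonpositive and not identically zero, hence negative on a dense set.

Inheritance makes every $\Delta_W(h,\cdot)$ negative on that set. Lower semicontinuity then gives $\Delta_W\le0$ everywhere. Also, $Wh\ne0$ on a set of positive Lebesgue measure, since otherwise $\Delta_W\equiv0$. Therefore

$$
\Delta_W(h/2,\mu)=\tfrac12\Delta_W(h,\mu)-\tfrac14\mathbb E\|h(Z)\|_W^2<0 \tag{9}
$$

for all $W$ and $\mu$. This proves (b).

For $k\le2$, Lemma 8 applied to $W_0$ excludes (b), and hence (a) and (e). ∎

## B An Orthogonal Pair Excludes Obstructions

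**Overview.** A vanishing off-diagonal entry makes the mass of an obstruction comparable under translations in two directions. Together with quadratic growth, this forces the mass to vanish on an open set. A barrier argument, as in the strong maximum principle, then makes it vanish everywhere.

We will use the following invariance. If $g$ is a shrinkage field for $\mathcal W$ and $T$ is invertible, the chain rule shows that

$$
x\mapsto T^{-\top}g(T^{-1}x)\quad\text{is a shrinkage field for }\{TWT^\top:W\in\mathcal W\}. \tag{10}
$$

### B.1 Proof of Theorem 3

**Reduction.** Let the columns of $O\in\mathbb R^{k\times3}$ be an orthonormal basis of $E$. It suffices to find a shrinkage field for the matrices $O^\top WO$. Indeed, Appendix A.4 applies with $UO$ and $O^\top Z$ in place of $U$ and $Z$, and gives a rule $h_E$. Then $h(z)=Oh_E(O^\top z)$ satisfies (5), because $|O^\top\mu|\le|\mu|$.

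The vectors $\xi,\eta$ are linearly independent. By (10) and compactness, we may therefore assume

$$
k=3,\qquad W_{12}=0,\qquad I\preceq W\preceq LI\quad\text{for all }W\in\mathcal W.
$$

By Lemma 9, it remains to show that there is no obstruction. Suppose $\pi$ is one, with marginal $\nu$.

**Step 1: translating mass.** For a bounded open interval $J$, let $J^t$ be $J$ enlarged by $t$ at both ends. We show that, for bounded open $X\subset\mathbb R^2$ and $y\in\mathbb R^2$,

$$
\nu(X\times J)\le L^2\,\nu\bigl((X+y)\times J^{L(|y_1|+|y_2|)}\bigr). \tag{11}
$$

Write $J=(z_0-\rho,z_0+\rho)$. Take $f\in C_c^\infty(X)$ with $0\le f\le1$. Take a smooth nonincreasing $\beta$ that equals one on $(-\infty,\rho']$ and zero on $[\rho,\infty)$, where $0<\rho'<\rho$. For a sign $\sigma$ and $t\ge0$, put

$$
u_t(x)=f(x_1-\sigma t,x_2)\,\beta(|x_3-z_0|-Lt).
$$

This function is smooth and compactly supported, and $\partial_tu_t=-\sigma\partial_1u_t+L|\partial_3u_t|$.

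Since $W_{12}=0$, applying (4) to $u_te_1$ gives $\int(W_{11}\partial_1u_t+W_{13}\partial_3u_t)\,d\pi=0$. As $|W_{13}|\le L\le LW_{11}$, it follows that

$$
\frac d{dt}\int W_{11}u_t\,d\pi
=\int\bigl(\sigma W_{13}\partial_3u_t+LW_{11}|\partial_3u_t|\bigr)\,d\pi\ge0.
$$

Using $1\le W_{11}\le L$ and taking the supremum over $f$ and $\beta$, we get

$$
\nu(X\times J)\le L\,\nu\bigl((X+\sigma te_1)\times J^{Lt}\bigr).
$$

The same argument applies in the second coordinate. Combining the two translations proves (11).

**Step 2: a column has finite mass.** Fix $X=(-1,1)^2$ and a positive integer $R$. Apply (11) with $J=(-R,R)$ to each $y\in\{0,2,\dots,2R-2\}^2$. The $R^2$ sets on the right are disjoint and lie in $B_{CR}$. Hence

$$
R^2\,\nu\bigl(X\times(-R,R)\bigr)\le L^2\nu(B_{CR})=L^2C^2R^2\nu(B_1).
$$

Letting $R\to\infty$ gives $\nu(X\times\mathbb R)<\infty$.

**Step 3: an open set has zero mass.** Let $J=(2L+1,2L+2)$. For $y\in\{-R,\dots,R\}^2$, apply (11) to $X+y$ and $RJ$, with translation $-y$. This gives

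$$
\nu\bigl((X+y)\times RJ\bigr)\le L^2\,\nu\bigl(X\times(R,\infty)\bigr).
$$

The sets $X+y$ cover $RX$. By scaling,

$$
R^2\nu(X\times J)=\nu(RX\times RJ)\le(2R+1)^2L^2\,\nu\bigl(X\times(R,\infty)\bigr).
$$

By Step 2, the last measure tends to zero. Thus $\nu(X\times J)=0$.

**Step 4: all mass vanishes.** By Step 3, $\nu$ vanishes on some ball $x_0+B_\rho$. For $R>\rho$, put $y=x-x_0$ and $u(x)=(R^2-|y|^2)_+^n$. Choose the integer $n\ge3$ so that $2(n-1)\rho^2>3LR^2$. Then

$$
\operatorname{tr}(WD^2u)=2n(R^2-|y|^2)_+^{n-2}\bigl\{2(n-1)y^\top Wy-(R^2-|y|^2)\operatorname{tr}W\bigr\}.
$$

This is positive for $\rho\le|y|<R$ and zero for $|y|\ge R$. Applying (4) to $\nabla u$ gives $\nu(x_0+B_R)=0$. Since $R$ is arbitrary, $\pi=0$, a contradiction. ∎

### B.2 Proof of Corollary 4

Necessity is Lemma 8. For sufficiency, choose a three-dimensional $E$ on which $W_G$ is positive definite, and any nonzero $\xi\in E$. The two equations $\xi^\top W_0\eta=\xi^\top W_G\eta=0$ have a nonzero solution $\eta\in E$. Apply Theorem 3. ∎

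## C Families Without a Shrinkage Field

**Overview.** A geometry close to $vv^\top$ forces $v^\top g$ to be almost monotone along lines in direction $v$. With enough directions, this bounds $g$ near the origin by its averages far away. Those averages are small, so $g$ must vanish.

**Lemma 10.** *Let $r\ge3$, let $v_1,\dots,v_n\in\mathbb R^r$, and put $S=\sum_jv_jv_j^\top$. Let $W_*$ be symmetric, possibly zero. Suppose no nonzero $\xi,\eta$ satisfy*

$$
\xi^\top W_*\eta=0\quad\text{and}\quad(v_j^\top\xi)(v_j^\top\eta)=0\ \text{ for all }j. \tag{12}
$$

*Then there is $\varepsilon>0$ such that the only smooth field $g$ on $\mathbb R^r\setminus\{0\}$, homogeneous of degree $-1$, with*

$$
\operatorname{tr}(W_*Dg)\le0,\qquad \operatorname{tr}\bigl((v_jv_j^\top+\varepsilon S)Dg\bigr)\le0\ \text{ for all }j,
$$

*is $g=0$.*

*Proof.* Let $g$ satisfy these inequalities for some $\varepsilon\in(0,1]$, and let $R\ge2$. Constants will depend only on $r$, the $v_j$ and $W_*$. As in Appendix A.4, $g\in W^{1,1}_{\rm loc}$. Put $m=\int_{B_1}|g|$, so that $\int_{B_R}|g|=R^{r-1}m$.

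**Step 1: derivative bounds.** Define $f=-\operatorname{tr}(SDg)$ and $f_*=-\operatorname{tr}(W_*Dg)\ge0$. Summing the inequalities over $j$ gives $f\ge0$. Moreover,

$$
v_j^\top Dg\,v_j\le\varepsilon f,\qquad\sum_jv_j^\top Dg\,v_j=-f, \tag{13}
$$

so $|v_j^\top Dg\,v_j|\le nf$. Consider the operator

$$
\mathbb Au=\bigl(\operatorname{tr}(W_*Du),\ v_1^\top Du\,v_1,\dots,v_n^\top Du\,v_n\bigr).
$$

Then $|\mathbb Ag|\le C(f+f_*)$. Since $f+f_*=-\operatorname{div}((S+W_*)g)$, integration by parts against $\psi(\cdot/R)$ gives

$$
\int_{B_R}(f+f_*)\le CR^{r-2}m. \tag{14}
$$

**Step 2: a bound on slabs.** The hypothesis on (12) says that $\mathbb A$ is elliptic, meaning that its symbol at each $\xi\ne0$ is injective in $\eta$. We use Lemma 2.1 of Bousquet and Van Schaftingen (2014). For a homogeneous first-order elliptic operator with constant coefficients on $\mathbb R^r$, $r\ge2$, it gives $u=\Gamma*\mathbb Au$ for all $u\in C_c^\infty$. The kernel $\Gamma$ is smooth off the origin and homogeneous of degree $1-r$. By mollification, the formula holds almost everywhere for compactly supported $u\in W^{1,1}$.

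Apply it to $u=\psi(\cdot/R)g$. The product rule and (14) give $\|\mathbb Au\|_{L^1}\le CR^{r-2}m$.

For a hyperplane $H$, let $T_{H,R}=\{x\in B_R:\operatorname{dist}(x,H)\le1\}$. This slab meets any ball of radius $t$ in volume at most $Ct^{r-1}$. Splitting into the unit ball around $y$ and dyadic shells gives

$$
\int_{T_{H,R}}|x-y|^{1-r}\,dx\le C\log R\qquad(|y|\le2R).
$$

Therefore

$$
\int_{T_{H,R}}|g|\le CR^{r-2}(\log R)\,m. \tag{15}
$$

**Step 3: averaging along lines.** Put $M_ju(x)=\frac1{2R}\int_{-R}^Ru(x+tv_j)\,dt$. For almost every $x$, the line $x+\mathbb Rv_j$ misses the origin. By (13), the function $t\mapsto v_j^\top g(x+tv_j)$ then has derivative at most $\varepsilon f(x+tv_j)$. For $0<t<R$ this gives

$$
v_j^\top g(x+tv_j)-2\varepsilon RM_jf(x)\ \le\ v_j^\top g(x)\ \le\ v_j^\top g(x-tv_j)+2\varepsilon RM_jf(x).
$$

Averaging over $t$ yields $|v_j^\top g|\le C(M_j|g|+\varepsilon RM_jf)$.

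Let $E$ be a subspace of dimension at most $r-2$ spanned by some of the $v_j$. The vectors $v_j\notin E$ span $\mathbb R^r$. Otherwise, some $\eta\ne0$ would be orthogonal to all of them. Since $\dim E^\perp\ge2$, some nonzero $\xi\in E^\perp$ would be orthogonal to $W_*\eta$, and this pair would satisfy (12).

There are finitely many such $E$. Hence, for each of them,

$$
|g|\le C\sum_{j:\,v_j\notin E}\bigl(M_j|g|+\varepsilon RM_jf\bigr)\quad\text{almost everywhere}. \tag{16}
$$

The operators $M_j$ commute and preserve almost-everywhere inequalities. Start with (16) for $E=\{0\}$. In each resulting average of $|g|$, apply (16) again, with $E$ spanned by the directions already used. After $r-1$ rounds,

$$
|g|\le C\sum_{|J|=r-1}M_J|g|+C\varepsilon R\sum_{1\le|J|\le r-1}M_Jf. \tag{17}
$$

Here $M_J=\prod_{j\in J}M_j$, and the sums run over sets $J$ that index linearly independent vectors.

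**Step 4: conclusion.** For $u\ge0$, symmetry gives $\int_{B_1}M_Ju=\int u\,M_J\mathbf1_{B_1}$. The value $M_J\mathbf1_{B_1}(x)$ is the probability that $x+\sum_{j\in J}t_jv_j\in B_1$, for independent uniform $t_j\in[-R,R]$. It is at most one and vanishes outside $B_{CR}$. When $|J|=r-1$, it is at most $CR^{1-r}$ and vanishes outside $T_{H,CR}$, where $H=\operatorname{span}\{v_j:j\in J\}$.

Integrating (17) over $B_1$ and using (14) and (15), we obtain

$$
m\le C\Bigl(\frac{\log R}{R}+\varepsilon R^{r-1}\Bigr)m.
$$

Choose $R$, and then $\varepsilon$, so that the coefficient is below one. Neither choice depends on $g$. Thus $m=0$ and $g=0$. ∎

## D Proofs of the Thresholds

**Overview.** The positive statements follow by finding an orthogonal pair. The negative statements in Theorems 5 and 7 follow from Lemma 10.

### D.1 Proof of Theorem 5

**Lower bound.** Take $N$ maps of contrast rank at least $r$, with geometries $W_1,\dots,W_N$. A generic $r$-dimensional subspace $F\subseteq\mathbb R^k$ meets each $\ker W_j$ trivially. All of $W_0,\dots,W_N$ are then positive definite on $F$. If they have a common orthogonal pair in $F$, Theorem 3 applies to any three-dimensional subspace of $F$ containing it.

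Suppose there is no such pair. Following Hopf (1940) and Wang and Xu (2019), consider the map on the projective space of $F$ given by

$$
\Phi([x])=\Bigl(\frac{x^\top W_jx}{x^\top W_0x}\Bigr)_{j=1}^N\in\mathbb R^N.
$$

Normalize representatives by $x^\top W_0x=1$. If $\Phi([x])=\Phi([y])$, then $(x-y)^\top W_j(x+y)=0$ for $0\le j\le N$, so $x=\pm y$. A tangent vector $y$ at $x$ satisfies $x^\top W_0y=0$ and has image $(2x^\top W_jy)_{j=1}^N$, which vanishes only for $y=0$.

Thus $\Phi$ embeds $\mathbb{RP}^{r-1}$, and $N\ge\operatorname{emb}(r-1)$. This proves $N(r)\ge\operatorname{emb}(r-1)-1$.

Put $n=r-1$. A closed $n$-manifold does not embed in $\mathbb R^n$, so $\operatorname{emb}(n)-1\ge r-1$. We also use two published results.

- If $n$ is a power of two, $\mathbb{RP}^n$ does not embed smoothly in $\mathbb R^{2n-1}$ (Milnor and Stasheff, 1974, §11).
- For $m\ge1$, $\mathbb{RP}^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$, where $\alpha(m)$ counts the ones in the binary expansion of $m$ (Davis, 1984).

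The first gives $N(r)\ge2r-3$ when $r-1$ is a power of two. For the second, take $\ell=\lfloor\log_2n\rfloor$ and $m=\lfloor n/2\rfloor-\ell+1$. Then $1\le m<2^\ell$, so $\alpha(m)\le\ell$ and $2(m+\alpha(m)-1)\le n$. Hence

$$
\operatorname{emb}(n)-1\ge4m-2\ell\ge2r-6\ell\ge2r-6\log_2r.
$$

**Upper bound.** Let $k=r$ and $v_j=(1,j,\dots,j^{r-1})^\top$ for $0\le j\le2r-2$. A nonzero vector is orthogonal to at most $r-1$ of these $2r-1$ vectors. So no nonzero pair satisfies (12) with $W_*=0$. By Lemma 10, for some $\varepsilon>0$ the positive definite matrices $H_j=v_jv_j^\top+\varepsilon S$ have no shrinkage field.

Choose an invertible $T$ with $TH_0T^\top=W_0$, and set

$$
G_j=(TH_jT^\top)^{1/2}\,U^\top\Sigma^{-1},\qquad1\le j\le2r-2.
$$

Then $W_{G_j}=TH_jT^\top$. By (10) and Theorem 2, no rule is safe for this family under Gaussian noise. If a rule $h$ were not zero almost everywhere and raised none of the risks, (9) would make $h/2$ safe. This proves the last assertion and $N(r)\le2r-3$. ∎

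### D.2 Proof of Proposition 6

Theorem 1 of Eldan et al. (2018) includes the following statement. For $k\ge3$ and any $k-1$ positive definite $k\times k$ matrices $W_j$, some $T$ satisfies $\operatorname{tr}(T^\top W_jT)>2\lambda_{\max}(T^\top W_jT)$ for all $j$. After a small perturbation, $T$ is invertible. Direct differentiation shows that $-x/|x|^2$ is a shrinkage field for the matrices $T^\top W_jT$. By (10), $-TT^\top x/(x^\top TT^\top x)$ is one for the $W_j$.

For the second claim we use their diagonal example, allowing arbitrary $A$ and $\Omega\succ0$. Put $a_j=\Omega^{1/2}e_j$ and $b_j=\Omega^{-1/2}A^\top e_j$. For a unit vector $y$, let $O_y=2yy^\top-I$, which is orthogonal. At $x=\Omega^{-1/2}y$, the field $g(x)=-Ax/(x^\top\Omega x)$ satisfies

$$
\operatorname{tr}\bigl((e_je_j^\top+\varepsilon I)Dg(x)\bigr)=b_j^\top O_ya_j+\varepsilon\sum_ib_i^\top O_ya_i.
$$

Choose $j$ to maximize $|a_j||b_j|$. Then choose $y$ so that $O_ya_j$ points along $b_j$ (any $y$ if $b_j=0$). The right side is at least $(1-k\varepsilon)|a_j||b_j|\ge0$, so (3) fails. ∎

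### D.3 Proof of Theorem 7

Let $v_1^\top,\dots,v_s^\top$ be the rows of $GU$. Then $W_{\Lambda G}=\sum_j\Lambda_{jj}^2v_jv_j^\top$.

**Sufficiency.** Write $u=U\xi$ and $u'=U\eta$. The pair $\xi,\eta$ is orthogonal for $W_0$ and for every $W_{\Lambda G}$. Its images under $GU$ are linearly independent. Since $r\ge3$, the pair lies in a three-dimensional subspace on which $GU$, and hence every $\Lambda GU$, is injective. Apply Theorem 3.

**Necessity.** Lemma 8 handles $r\le2$. Suppose $r\ge3$ and the required contrasts do not exist. For any $\varepsilon>0$ and $\kappa^2\ge1+1/\varepsilon$, the set $\mathcal W$ for $\mathcal G_\kappa$ contains the matrices

$$
\varepsilon^{-1}(v_jv_j^\top+\varepsilon S),\qquad S=\sum_iv_iv_i^\top. \tag{18}
$$

If $r=k$, every nonzero contrast has nonzero output. So no nonzero pair satisfies (12) with $W_*=W_0$. Lemma 10 then excludes a shrinkage field for large $\kappa$.

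If $r<k$, let $F=\operatorname{span}\{v_j\}$ and pick a nonzero $w\perp F$. Suppose nonzero $\xi,\eta\in F$ satisfy $(v_j^\top\xi)(v_j^\top\eta)=0$ for all $j$. Since $w^\top W_0w>0$, we can choose $t$ with $(\xi+tw)^\top W_0w\ne0$, and then $t'$ with $(\xi+tw)^\top W_0(\eta+t'w)=0$. Adding multiples of $w$ does not change the outputs. This would produce the required contrasts, contrary to assumption.

Lemma 10 therefore applies in $F$ with $W_*=0$. By Lemma 9, for some $\varepsilon>0$ the matrices (18) have an obstruction in $F$. Their ranges lie in $F$, so at points of $F$ the integrand in (4) involves only the $F$-component of $\varphi$ and its derivatives along $F$. The same measure is thus an obstruction in $\mathbb R^k$.

In both cases, Theorem 2 shows that $\mathcal G_\kappa$ is not protectable for large $\kappa$.

**Counting outputs.** Suppose $s\le2r-3$, and work in an $r$-dimensional subspace on which $GU$ is injective. Choose $\xi\ne0$ orthogonal to $v_1,\dots,v_{r-1}$. Choose $\eta\ne0$ orthogonal to $W_0\xi$ and to the remaining vectors, of which there are at most $r-2$. Then $U\xi$ and $U\eta$ are the required contrasts.

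Suppose instead that $s\ge2r-1$ and every $r$ rows are independent. A nonzero output $GU\xi$ then has at most $r-1$ zero entries. Any two nonzero outputs therefore have overlapping supports. ∎
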